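\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\defn}{\triangleq}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KS}{\mathrm{KS}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Equating the reliability function to the superposition coding
exponent near capacity, at positive rates, for almost every discrete
broadcast channel with degraded message sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study images of a set via two discrete memoryless channels when an
image may miss only an exponentially small probability. The channels
must have positive transition probabilities, but no ordering between
them is assumed. For small exponents, and rates below a single-letter
threshold, we find the smallest image over the second channel of a code
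for the first. The same argument gives a sphere packing bound for the
broadcast channel with degraded message sets. It shows that the exponent
achieved by K\"orner and Sgarro in 1980 is the reliability function near
every boundary point of the capacity region at which both rates are
positive and their sum is below the capacity of the receiver that
decodes both messages. For almost every channel the condition on the sum
is not needed. The proof gives each codeword its own test channel by a
fixed point argument, and then partitions the codebook.
\end{abstract}

\section{Introduction}

K\"orner and Marton developed the theory of images via two channels
\cite{KM77a} alongside their capacity theorem for the broadcast channel
with degraded message sets \cite{KM77b}. Unlike the earlier theory of
degraded channels, these results require no relation between the two
channels.

A set $B$ is an $\eta$-image of $A\subseteq\mcf{X}^n$ over a channel $W$
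if $W^n(B|x^n)\ge\eta$ for all $x^n\in A$. Let $g^n_W(A,\eta)$ be the
least size of such a set. For fixed $\eta$, Graves and Wong \cite{GW}
showed that any $A$ splits into $O(n)$ parts on which the exponents of
the image sizes agree with the output entropies to any prescribed
accuracy. The decoding sets of a code with error exponent $E$, however,
are images with $\eta=1-e^{-nE}$. At this level the image size is no
longer the output entropy of $W$. We ask what replaces that relation,
and whether the two-channel problem still has a single-letter answer.

Behind this question is the following coding problem. Let
$W_1:\mcf{X}\to\mcf{Y}$ and $W_2:\mcf{X}\to\mcf{Z}$ be discrete
memoryless channels, and let $C_1$ be the capacity of $W_1$. Receiver~1
decodes a common and a private message, and receiver~2 decodes only the
common message. Call $(R_0,R_1,E_1,E_2)$ \emph{achievable} if there are
codes with $e^{nR_0+o(n)}$ common and $e^{nR_1+o(n)}$ private messages
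whose average error probability at receiver $j$ is at most
$e^{-nE_j+o(n)}$. The \emph{reliability function} $E(R_0,R_1)$ is the
supremum of the $E$ for which $(R_0,R_1,E,E)$ is achievable. The
capacity region \cite{KM77b} consists of the pairs with
\[
R_0\le I(U;Z),\qquad R_1\le I(X;Y|U),\qquad R_0+R_1\le I(X;Y)
\]
for some distribution $P$ of $(U,X)$. K\"orner and Sgarro \cite{KS}
proved that for every $P$ and every rate pair the exponents
\begin{align*}
E_1^{\KS}(P)&\defn\min_V\Big[D(V\|W_1|P)+
 \min\big\{|I(X;Y|U)-R_1|^+,\ |I(U,X;Y)-R_0-R_1|^+\big\}\Big],\\
E_2^{\KS}(P)&\defn\min_V\Big[D(V\|W_2|P)+|I(U;Z)-R_0|^+\Big]
\end{align*}
are simultaneously achievable (see also \cite[(19), (26)]{AM}). Here $V$
is a test channel with input $(U,X)$, and the informations are computed
under $P$ and $V$. Their codes are superposition codes, in which the
codewords and their cloud centers have a common joint type tending to
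$P$.

Gallager \cite{Gal} had earlier given exponents for degraded channels.
Kaspi and Merhav \cite{KaM} and Averbuch and Merhav \cite{AM} analyzed
random superposition codes under optimal decoding, the latter exactly.
All of these are lower bounds on the best exponents. The refined
converses in \cite{LHV,Cao,Tan} concern second-order terms at a fixed
error probability. For a single channel, the sphere packing bound
\cite{SGB,Har} shows that random coding is optimal near capacity. We
know of no such converse for a general pair of channels.

We prove one here. Assume that all entries of $W_1$ and $W_2$ are
positive.
\begin{itemize}
\item For small exponents and rates below a threshold $R^\sharp$, the
least image size over $W_2$ of a code for $W_1$ has a single-letter
exponent (Theorem~\ref{thm:image}).
\item If $R_0$, $R_1$ and $C_1-R_0-R_1$ are bounded away from zero, then
every sufficiently small achievable pair of positive exponents is
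achieved by the K\"orner--Sgarro codes, with
$|\mcf{U}|\le|\mcf{X}|+|\mcf{Z}|+1$. The condition on $C_1-R_0-R_1$ is
needed only for a class of channels that we call degenerate
(Theorem~\ref{thm:bc}).
\item The degenerate class has measure zero. So for almost every channel,
$E(R_0,R_1)=\sup_P\min_jE_j^{\KS}(P)$ near every boundary point with
positive coordinates (Theorem~\ref{thm:rel}).
\end{itemize}

The obstacle to a converse is that the worst test channels depend on $U$,
and a general code has no cloud centers. The converse to the capacity
theorem builds $U$ from the past of one output and the future of the
other. Each test channel would therefore have to depend on the output of
the other, in opposite directions of time. Instead we give each codeword
a product test channel, tilted according to the \emph{average} prediction
of each output letter when that codeword is sent. We then show that the
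error made by averaging is at most a constant times the slack in
single-letterization. For small exponents the slack pays for the error in
full, and so the bound is exact.

We use several known ideas: Haroutunian's change of measure \cite{Har},
the sum identity of Csisz\'ar and K\"orner \cite{CK78}, and passing to one
of polynomially many parts of the source, as in \cite{GW}. Fixed point
equations for tilted channels are familiar from Augustin's approach to
sphere packing \cite{Nak}. Revealing a random set of coordinates is as in
\cite{Mon}. Geng and Nair \cite{GN} used equality in a
single-letterization to deduce independence, and Lemma~\ref{lem:three} is
a quantitative statement of that kind.

Section~\ref{sec:lemmas} constructs the test channels and the partition.
Section~\ref{sec:main} proves the theorems, and Section~\ref{sec:conc}
discusses their hypotheses.

\section{Notation}\label{sec:notation}

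All alphabets are finite, $\mcf{X},\mcf{Y},\mcf{Z}$ have at least two
letters, and logarithms are natural. \emph{Throughout, all entries of
$W_1$ and $W_2$ are at least $w>0$.} Put $\ell\defn\log(2/w)>1$. Since
$|\mcf{Y}|,|\mcf{Z}|\le1/w$, the entropy of an output letter is at most
$\ell$. The letter $K$ denotes positive constants that depend only on $w$
and may change from line to line. A hypothesis such as $E\le\gamma^2/K$
is meant for a large enough $K$.

Output distributions are vectors, with the Euclidean norm and with
entrywise quotients, powers and logarithms. A probability vector is
\emph{regular} if its entries are at least $w/2$. We use
\begin{equation}\label{eq:basic}
\tfrac12\|p-q\|^2\le D(p\|q)\le K\|p-q\|^2,\qquad
\|\log(p/q)\|\le K\|p-q\|.
\end{equation}
The first inequality always holds. The second needs $q$ regular, and the
third needs both vectors regular. We regard $P_{Z|U}$ as a random vector.
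If $U$ is a function of $U'$, the first inequality gives
\begin{equation}\label{eq:pinsker}
\Ex\|P_{Z|U'}-P_{Z|U}\|^2\le2\,[H(Z|U)-H(Z|U')].
\end{equation}

Let $P$ be a distribution of $(U,X)$ and $V$ a test channel from
$\mcf{U}\times\mcf{X}$ to $\mcf{Y}$ or $\mcf{Z}$. Write $D(P,V)$ for
$D(V\|W|P)$, where $W$ is $W_1$ or $W_2$ accordingly. With minima over
$D(P,V)\le E$, define
\begin{align*}
a(P,E)&\defn\min I(U;Z), &
\bar a(P,E)&\defn\min\,[\log|\mcf{Z}|-H(Z|U)],\\
b(P,E)&\defn\min I(X;Y|U), &
c(P,E)&\defn\min I(U,X;Y).
\end{align*}
Let $F$ be any of the four, and let $f(P,V)$ be the quantity it minimizes,
which is convex in $V$. For $s>0$ put
\[
F_s(P,E)\defn\min_V\,\big[f(P,V)+s\,(D(P,V)-E)\big]\ \le\ F(P,E).
\]
Let $\mcf{P}$ be the compact set of distributions $P$ on a fixed alphabet
with $|\mcf{U}|=|\mcf{X}|+|\mcf{Z}|+1$. Then $F$ is continuous on
$\mcf{P}\times(0,\infty)$, because $f$ and $D$ are continuous, $D$ is
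convex in $V$, and $V=W$ is strictly feasible. Averaging $V$ over $u$
shows that $c(P,E)$ depends only on $P_X$ and is attained by a channel
$V(y|x)$. In a \emph{mixture} of distributions $P^l$, the index $l$ is
made part of $U$.

We treat $a$ and $\bar a$ together. Let $Q$ be the law of $Z$ in the case
of $a$, and the uniform distribution in the case of $\bar a$. In both
cases $f=H(Q)-H(Z|U)=\Ex D(P_{Z|U}\|Q)$.

\section{Tilted Source Partition}\label{sec:lemmas}

We start with two tangent inequalities. Let $G$ and $U$ be jointly
distributed. Draw the output from $V$ or from $V'$, where both are
probability vectors depending on $(G,U)$ and $V$ is regular. Primes mark
quantities computed under $V'$. Then
\begin{equation}\label{eq:tangent}
H(Q')-H'(Z|U)\ge\Ex\ip{V'}{\log(P_{Z|U}/Q)},\qquad
I'(G;Y|U)\ge\Ex\ip{V'}{\log(V/P_{Y|U})},
\end{equation}
with equality when $V'=V$. Indeed the two differences are
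$\Ex D(P'_{Z|U}\|P_{Z|U})-D(Q'\|Q)$ and
$\Ex D(V'\|V)-\Ex D(P'_{Y|U}\|P_{Y|U})$, which are nonnegative by
convexity of divergence.

\begin{lemma}\label{lem:single}
Let $E,\gamma\in(0,1]$.
\begin{enumerate}
\item $F_s(P,E)\ge F(P,0)-K/s-sE$. In particular
$F(P,E)\ge F(P,0)-K\sqrt E$.
\item If $P$ is the mixture of the $P^l$ with weights $\lambda_l$, then
$F_s(P,E)\ge\sum_l\lambda_lF_s(P^l,E)$.
\item If $F(P,E)\ge\gamma$, then $F_s(P,E)=F(P,E)$ for some $s$ with
\begin{equation}\label{eq:range}
\gamma/(K\sqrt E)\le s\le K/\sqrt E .
\end{equation}
\item If $F(P,E)\ge R\ge\gamma$ and $E\le\gamma^2/K$, then
$D(P,V)+|f(P,V)-R|^+\ge E$ for all $V$.
\item Given $P$ and $s_1,s_2>0$, some member of $\mcf{P}$ has the same
$X$-marginal and the same values of $b_{s_1}$ and $a_{s_2}$. This also
holds with $\bar a$ in place of $a$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Apply \eqref{eq:tangent} at $W$. For $c$, use the second inequality
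with $(U,X)$ as $G$ and no conditioning. With $\xi=V-W$ this gives
$f(P,V)\ge F(P,0)+\Ex\ip{\xi}{g}$, where $\|g\|\le K$. Also
$D(P,V)\ge\frac12\Ex\|\xi\|^2$. Now use
\begin{equation}\label{eq:square}
\ip{\xi}{g}+\tfrac s2\|\xi\|^2\ge-\|g\|^2/(2s).
\end{equation}
The second claim follows by taking $s=1/\sqrt E$.

2) Under a mixture, $D$ is the average of its values on the components,
and $f$ is at least the average of its values.

3) The function $F(P,\cdot)$ is convex and nonincreasing. Let $-s$ be a
subgradient at $E$. Then $f(P,V)\ge F(P,E)-s(D(P,V)-E)$ for every $V$, so
$F_s(P,E)=F(P,E)$. By 1), $sE\le F(P,0)-F(P,E)\le K\sqrt E$.

For the lower bound on $s$, let $V$ attain $F(P,E)$. Let $V'$ be the convex
combination of $V$ and the channel with uniform rows, with weight
$\sqrt E$ on the latter. Then $f(P,V')\le(1-\sqrt E)F(P,E)$ by convexity,
and $D(P,V')\le KE$ by \eqref{eq:basic}. Hence $sKE\ge\gamma\sqrt E$.

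4) Here the $s$ of 3) is at least $1$. So if $D(P,V)<E$, then
$f(P,V)-R\ge E-D(P,V)$.

5) The quantities $b_s$ and $\bar a_s$ are averages over $u$ of functions
of $P_{X|U=u}$. For $a_s$, fix a minimizer $V$. It is positive on the
support of $P$, since $D$ has slope $-\infty$ as one moves from the
boundary towards $W_2$, while $f$ is convex. A positive $V$ is a minimizer
if and only if
\begin{equation}\label{eq:kkt}
\log\frac{P_{Z|U}(z|u)}{P_Z(z)}+s\log\frac{V(z|u,x)}{W_2(z|x)}
\quad\text{does not depend on $z$, whenever }P(u,x)>0 .
\end{equation}
So $V$ remains a minimizer after any reweighting of the support of $P_U$
that preserves $P_Z$. It therefore suffices to preserve $P_X$, $P_Z$,
$s_2D(P,V)-H(Z|U)$ and $b_{s_1}$. These are $|\mcf{X}|+|\mcf{Z}|$ linear
conditions on $P_U$, and Carath\'eodory's theorem applies.
\end{IEEEproof}

\begin{lemma}\label{lem:change}
Let $\delta>0$ and $W^n(B|x^n)\ge1-e^{-n(E+\delta)}$. If probability
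vectors $V_1,\dots,V_n$ satisfy $\sum_iD(V_i\|W(\cdot|x_i))\le nE$, then
their product gives $B$ probability at least
$1-K/(n\delta^2)-e^{-n\delta/2}$.
\end{lemma}

\begin{IEEEproof}
Under the product, the log-likelihood ratio against $W^n(\cdot|x^n)$ has
mean at most $nE$ and variance at most $Kn$. So it exceeds $n(E+\delta/2)$
with probability at most $K/(n\delta^2)$. The rest of the complement of
$B$ has probability at most $e^{n(E+\delta/2)}e^{-n(E+\delta)}$.
\end{IEEEproof}

A \emph{source} consists of a finite set $\mcf{M}$, a label $T(m)$ for each
$m\in\mcf{M}$, and words $x^n(m)\in\mcf{X}^n$ of a common type $P_n$. A
\emph{test family} assigns to each $(m,i)$ regular vectors $V^1_{m,i}$ on
$\mcf{Y}$ and $V^2_{m,i}$ on $\mcf{Z}$. It has \emph{level} $(E_1,E_2)$ if
\begin{equation}\label{eq:level}
\frac1n\sum_{i=1}^nD\big(V^j_{m,i}\,\|\,W_j(\cdot|x_i(m))\big)\le E_j
\qquad\text{for all $m$ and $j=1,2$.}
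\end{equation}

Given a test family and a nonempty $\mcf{M}'\subseteq\mcf{M}$, let $M$ be
uniform on $\mcf{M}'$ and let $T=T(M)$. Given $M$, let the $2n$ letters
$Y_i\sim V^1_{M,i}$ and $Z_i\sim V^2_{M,i}$ be independent. Let $N$ be an
independent uniform index in $\{1,\dots,n\}$, and put
\[
G\defn(M,N),\qquad X\defn x_N(M),\qquad Y\defn Y_N,\qquad Z\defn Z_N .
\]
Let $\omega_1,\dots,\omega_n,\theta,\theta'$ be uniform on $[0,1]$ and
independent of each other and of everything else. For $t\in[0,1]$ define
\begin{align*}
S_t&\defn\{i\ne N:\omega_i<t\}, & \Phi_t&\defn(T,N,S_t,Z_{S_t}),\\
\bar S_t&\defn\{i\ne N:\omega_i\ge t\}, &
\Psi_t&\defn(T,N,\bar S_t,Y_{\bar S_t}),
\end{align*}
and write $\Phi=\Phi_\theta$ and $\Psi=\Psi_\theta$. These variables take
finitely many values, and they are independent of $(Y,Z)$ given $G$.
Adjoining $(\omega,\theta,\theta')$ to any of them does not change the
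conditional law of $(M,Y,Z)$. So for $t<t'$ we may treat $\Phi_t$ as a
function of $\Phi_{t'}$, and $\Psi_{t'}$ as a function of $\Psi_t$.

Order the indices by their values of $\omega$, using $\theta$ in place of
$\omega_N$. This is a uniformly random order, independent of $N$, in which
$S_\theta$ precedes $N$ and $\bar S_\theta$ follows it. Averaging the chain
rule and the sum identity \cite{CK78} over the order gives
\begin{equation}\label{eq:chain}
\tfrac1nH(Y^n|T)=H(Y|\Psi),\qquad \tfrac1nH(Z^n|T)=H(Z|\Phi),\qquad
I(Y;\Phi|\Psi)=I(Z;\Psi|\Phi).
\end{equation}
The \emph{mean predictions} are the regular vectors
\[
\tau^1_G\defn\Ex[P_{Y|\Psi}\,|\,G],\qquad
\tau^2_G\defn\Ex[P_{Z|\Phi}\,|\,G].
\]
For a function $h$ on $[0,1]$, put
$\Delta(h)\defn\Ex|h(\theta)-h(\theta')|$. The next lemma says that a
prediction is close to its mean if its entropy depends little on how many
letters are revealed.

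\begin{lemma}\label{lem:var}
Let $h_1(t)=H(Y|\Psi_t)$ and $h_2(t)=H(Z|\Phi_t)$. Then
\[
\Ex\|P_{Y|\Psi}-\tau^1_G\|^2\le136\,\Delta(h_1),\qquad
\Ex\|P_{Z|\Phi}-\tau^2_G\|^2\le136\,\Delta(h_2).
\]
\end{lemma}

\begin{IEEEproof}
Since $\bar S_t$ is distributed as $S_{1-t}$, it suffices to prove the
second bound. Write $h=h_2$ and $\Delta=\Delta(h)$. The function $h$ is
nonincreasing, so $\Delta=2\iint_{t<t'}(h(t)-h(t'))$. Restricting the
integral first to $t<\frac14<t'$, and then to $t<\frac14$ and
$t'>\frac12$, gives
\begin{equation}\label{eq:quarter}
\Ex|h(\theta)-h(\tfrac14)|\le2\Delta,\qquad
h(\tfrac14)-h(\tfrac12)\le4\Delta .
\end{equation}

Put $S=S_{1/4}$. The prediction $\pi=P_{Z|\Phi_{1/4}}$ is a fixed function
of $(T,N,S,Z_S)$. Given $G$, let $\pi'$ be an independent copy of $\pi$,
formed from a new set $S'$ and new outputs. Form $S''$ by keeping each
index outside $S\cup S'\cup\{N\}$ independently with probability $4/9$.
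Let $\pi''$ be the prediction formed from $S''$ and a third conditionally
independent copy of the outputs.

The sets $S$ and $S''$ are disjoint. Independently over $i\ne N$, each of
them contains $i$ with probability $\frac14$. Output letters are
independent given $M$, so the letters used by $\pi$ and $\pi''$ have the
same joint law as if they came from one output word. The set $S\cup S''$
is distributed as $S_{1/2}$. By \eqref{eq:pinsker} and \eqref{eq:quarter},
each of $\pi$ and $\pi''$ has mean square distance at most $8\Delta$ from
the prediction based on $S\cup S''$. Hence
$\Ex\|\pi-\pi''\|^2\le32\Delta$.

The same bound holds for $\pi'$ and $\pi''$. Therefore
\[
\Ex\|\pi-\Ex[\pi|G]\|^2=\tfrac12\Ex\|\pi-\pi'\|^2\le64\Delta .
\]
Also $\Ex\|P_{Z|\Phi}-\pi\|^2\le4\Delta$ by \eqref{eq:pinsker} and
\eqref{eq:quarter}. Thus $\Ex\|P_{Z|\Phi}-\Ex[\pi|G]\|^2\le136\Delta$.
Finally, $\tau^2_G$ is the best mean square approximation to $P_{Z|\Phi}$
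by a function of $G$.
\end{IEEEproof}

The usual converse has the single auxiliary variable $(\Phi,\Psi)$. We need
three:
\[
U_1\defn(\Phi,\Psi),\qquad U_2\defn\Phi,\qquad
U_3\defn\Phi_{\max(\theta,\theta')} .
\]
Put $J\defn I(Z;\Psi|\Phi)$, $J'\defn I(Y;\Psi|\Phi)$ and
$\Delta\defn\Delta(h_2)$, and let
\begin{equation}\label{eq:table}
(\alpha_1,\beta_1)\defn(J,-J),\qquad
(\alpha_2,\beta_2)\defn(0,J'-J),\qquad
(\alpha_3,\beta_3)\defn(\Delta/2,-2J).
\end{equation}

\begin{lemma}\label{lem:three}
For $l=1,2,3$,
\begin{align*}
H(Z|U_l)&=H(Z|\Phi)-\alpha_l, &
\Ex\|P_{Z|U_l}-\tau^2_G\|^2&\le K(J+\Delta),\\
H(Y|U_l)&\ge H(Y|\Psi)+\beta_l, &
\Ex\|P_{Y|U_l}-\tau^1_G\|^2&\le K(J+J').
\end{align*}
\end{lemma}

\begin{IEEEproof}
For $l=1,2$ the entropy relations hold with equality, by \eqref{eq:chain}.

Let $h_3(t)=H(Y|\Phi_t)$. Comparing both $h_1(t)$ and $h_3(t)$ with
$H(Y|\Phi_t,\Psi_t)$ gives $\Ex|h_3(\theta)-h_1(\theta)|\le J+J'$. Now
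$h_3$ is nonincreasing and $h_1$ is nondecreasing, so the two can be close
only if both are nearly constant. Precisely,
\begin{equation}\label{eq:opposite}
\Delta(h_1)+\Delta(h_3)=\Delta(h_3-h_1)\le2(J+J').
\end{equation}
Any nonincreasing $h$ satisfies
$\Ex h(\max(\theta,\theta'))=\Ex h(\theta)-\Delta(h)/2$. Applied to $h_2$,
this gives $H(Z|U_3)$. Applied to $h_3$, it gives
$H(Y|U_3)\ge H(Y|U_2)-J-J'=H(Y|\Psi)-2J$.

By \eqref{eq:pinsker}, the mean square distances from $P_{Z|\Phi}$ to
$P_{Z|U_1}$ and $P_{Z|U_3}$ are at most $2J$ and $\Delta$. The mean square
distances between successive members of the list
$P_{Y|\Psi},P_{Y|U_1},P_{Y|U_2},P_{Y|U_3}$ are at most $2J$, $2J'$ and
$2(J+J')$. Lemma~\ref{lem:var}, \eqref{eq:opposite} and the triangle
inequality finish the proof.
\end{IEEEproof}

We now choose the test family. Write $\sigma^j_{m,i}$ for the mean
predictions when $\mcf{M}'$ is all of $\mcf{M}$. Let
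$Q_m\defn\frac1n\sum_iV^2_{m,i}$ in the case of $a$, and let $Q_m$ be
uniform in the case of $\bar a$. Put $\rho_0\defn(\log2)/(2\ell)$.

\begin{lemma}\label{lem:fixed}
For every source and all $E_1,E_2>0$, there are a test family of level
$(E_1,E_2)$ and numbers $\rho_{j,m}\in(0,\rho_0]$ such that
\begin{equation}\label{eq:fixed}
V^1_{m,i}\propto W_1(\cdot|x_i(m))
 \Big(\frac{\sigma^1_{m,i}}{V^1_{m,i}}\Big)^{\rho_{1,m}},\qquad
V^2_{m,i}\propto W_2(\cdot|x_i(m))
 \Big(\frac{Q_m}{\sigma^2_{m,i}}\Big)^{\rho_{2,m}} .
\end{equation}
Equality holds in \eqref{eq:level} whenever $\rho_{j,m}<\rho_0$.
\end{lemma}

\begin{IEEEproof}
Let $v$ be a row of $W_j$, let $p,q$ be regular, and put $d=\log(p/q)$.
The entries of $d$ lie in $[-\ell,\ell]$. So for $0\le\rho\le\rho_0$ the
probability vector $v_\rho\propto ve^{\rho d}$ is regular, and
\[
D(v_\rho\|v)=\int_0^\rho r\operatorname{Var}_{v_r}(d)\,dr .
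\]
The variance lies between $\frac w4(\max d-\min d)^2$ and $\ell^2$.
Moreover $\min d\le0\le\max d$, and $|p-q|\le|d|$ entrywise. Hence
\begin{equation}\label{eq:tilt}
\rho^2\|p-q\|^2/K\le D(v_\rho\|v)\le K\rho^2 .
\end{equation}

The test families form a compact convex set, on which $\sigma^j$ and $Q_m$
are continuous. Given a family, form the normalized right sides of
\eqref{eq:fixed}. Take for $\rho_{j,m}$ the largest $\rho\le\rho_0$ at
which these vectors satisfy \eqref{eq:level}. As a function of $\rho$,
their average divergence starts at zero and is either strictly increasing
or identically zero. Since $E_j>0$, it follows that $\rho_{j,m}$ is
positive and depends continuously on the family. We have thus defined a
continuous map from test families to test families, and Brouwer's theorem
gives a fixed point.
\end{IEEEproof}

Consider a sequence of sources, with $n$ running through an infinite set.
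We say that it \emph{supports} $(R_0,R_1)$ at level $(E_1,E_2)$ if
\begin{equation}\label{eq:support}
H(Q)-\tfrac1nH(Z^n|T)\ge R_0-o(1),\qquad
\tfrac1nI(M;Y^n|T)\ge R_1-o(1)
\end{equation}
for every sequence of test families of that level and every sequence of
subsets with $\log|\mcf{M}'|=\log|\mcf{M}|-o(n)$. The next two lemmas are
stated for $a$. They hold for $\bar a$ with the same proofs, $Q$ being
uniform.

\begin{lemma}\label{lem:part}
Let $0<\gamma\le1$, $R_0,R_1\ge\gamma$ and $0<E_1,E_2\le\gamma^2/K$.
Suppose that a sequence of sources supports $(R_0,R_1)$ at level
$(E_1,E_2)$. For all large $n$ there are numbers $J,J',\Delta\ge0$,
numbers $s_j$ satisfying \eqref{eq:range} with $E=E_j$, and distributions
$P^1,P^2,P^3$ with $X$-marginal $P_n$, such that
\begin{align*}
a_{s_2}(P^l,E_2)&\ge R_0+\alpha_l-\kappa(J+\Delta)-o(1),\\
b_{s_1}(P^l,E_1)&\ge R_1+\beta_l-\kappa(J+J')-o(1).
\end{align*}
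Here $(\alpha_l,\beta_l)$ is as in \eqref{eq:table}, and
$\kappa=K\sqrt{\max(E_1,E_2)}/\gamma$.
\end{lemma}

\begin{IEEEproof}
\emph{The partition.} Take the test family of Lemma~\ref{lem:fixed}.
Partition $\mcf{M}$ by rounding $\rho_{1,m}$, $\rho_{2,m}$ and the entries
of $Q_m$ down to multiples of $1/n$. There are polynomially many parts.
Let $\mcf{M}'$ be the largest, and let $M$ be uniform on it. Put
$\rho_j=\min_{m\in\mcf{M}'}\rho_{j,m}$ and $s_j=1/\rho_j$. Since
$Q=\Ex Q_M$, we have $\|Q_M-Q\|\le K/n$.

Passing to $\mcf{M}'$ hardly changes the mean predictions. Let $q$ be the
prediction of $Z$ from $\Phi$ computed under the uniform prior on all of
$\mcf{M}$. The law of the outputs given $M$ does not depend on the prior,
so $\sigma^2_G=\Ex[q|G]$. By the chain rule, $n\Ex D(P_{Z|\Phi}\|q)$ is the
conditional divergence between the laws of $Z^n$ given $T$ under the two
priors. This is at most $\log(|\mcf{M}|/|\mcf{M}'|)=o(n)$. The same
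argument applies to $Y$. By \eqref{eq:basic} and Jensen's inequality,
\begin{equation}\label{eq:same}
\Ex\|\tau^j_G-\sigma^j_G\|^2=o(1),\qquad j=1,2 .
\end{equation}

\emph{The size of the tilts.} We have $P_{Y|\Psi}=\Ex[V^1_G|\Psi]$ and
$P_{Z|\Phi}=\Ex[V^2_G|\Phi]$. So \eqref{eq:support}, \eqref{eq:chain} and
\eqref{eq:basic} give
\begin{align*}
\gamma-o(1)&\le\Ex D(V^1_G\|P_{Y|\Psi})
 \le K\Ex\|V^1_G-P_{Y|\Psi}\|^2
 =K\Ex\ip{V^1_G-\tau^1_G}{V^1_G},\\
\gamma-o(1)&\le\Ex D(P_{Z|\Phi}\|Q)
 \le K\Ex\|P_{Z|\Phi}-Q\|^2
 =K\Ex\ip{\tau^2_G-Q}{V^2_G-Q}.
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{eq:same}, both
$\Ex\|V^1_G-\sigma^1_G\|^2$ and $\Ex\|Q_M-\sigma^2_G\|^2$ are at least
$\gamma^2/K$ for large $n$. The lower bound in \eqref{eq:tilt} then yields
$\rho_j\le K\sqrt{E_j}/\gamma$.

By the hypothesis on $E_j$, this is at most $\rho_0/2$. So for large $n$,
equality holds in \eqref{eq:level} throughout $\mcf{M}'$. The upper bound
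in \eqref{eq:tilt} now gives $\rho_j\ge\sqrt{E_j}/K$. This proves
\eqref{eq:range}. It also shows that $s_j\rho_{j,M}=1+o(1)$ uniformly on
$\mcf{M}'$.

\emph{Comparison with any single-letter test channel.} Let $U=U_l$, and let
$P^l$ be the law of $(U,X)$. Let $V'$ be any test channel to $\mcf{Y}$,
evaluated at $(U,X)$. Put $\xi=V'-V^1_G$ and $v=W_1(\cdot|X)$. The entries
of $\xi$ sum to zero, so \eqref{eq:fixed} gives
\[
D(V'\|v)=D(V^1_G\|v)+\rho_{1,M}\ip{\xi}{\log(\sigma^1_G/V^1_G)}
 +D(V'\|V^1_G).
\]
The first term on the right has mean $E_1$, and the last is at least
$\frac12\|\xi\|^2$. Under $V'$ we have $I'(X;Y|U)=I'(G;Y|U)$. Combining
this with \eqref{eq:tangent},
\[
I'(X;Y|U)+s_1\big(D(P^l,V')-E_1\big)
\ge I(G;Y|U)+\Ex\big[\ip{\xi}{g}+\tfrac{s_1}2\|\xi\|^2\big],
\]
where
\[
g=\log\frac{V^1_G}{P_{Y|U}}+s_1\rho_{1,M}\log\frac{\sigma^1_G}{V^1_G}
 =\log\frac{\sigma^1_G}{P_{Y|U}}+o(1).
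\]
By \eqref{eq:square}, \eqref{eq:basic} and \eqref{eq:same},
\begin{equation}\label{eq:bnear}
b_{s_1}(P^l,E_1)\ge H(Y|U)-H(Y|G)
 -K\rho_1\Ex\|P_{Y|U}-\tau^1_G\|^2-o(1).
\end{equation}
For $Z$, the same computation with the first inequality of
\eqref{eq:tangent} has
\[
g=\log\frac{P_{Z|U}}{Q}+s_2\rho_{2,M}\log\frac{Q_M}{\sigma^2_G}
 =\log\frac{P_{Z|U}}{\sigma^2_G}+o(1),
\]
and it gives
\begin{equation}\label{eq:anear}
a_{s_2}(P^l,E_2)\ge H(Q)-H(Z|U)
 -K\rho_2\Ex\|P_{Z|U}-\tau^2_G\|^2-o(1).
\end{equation}
By \eqref{eq:chain}, the left sides of \eqref{eq:support} are
$H(Q)-H(Z|\Phi)$ and $H(Y|\Psi)-H(Y|G)$. Substituting
Lemma~\ref{lem:three} into \eqref{eq:bnear} and \eqref{eq:anear} completes
the proof.
\end{IEEEproof}

The variable $U_1$ moves rate from $R_1$ to $R_0$ one for one. If some
distribution $P^0$ moves rate back on better terms, then the gain from
combining the two absorbs the error terms.

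\begin{lemma}\label{lem:key}
In the setting of Lemma~\ref{lem:part}, suppose that
$E_1,E_2\le\gamma^4/K$. Let $P^0$, which may depend on $n$, satisfy
\begin{equation}\label{eq:ref}
b(P^0,0)\ge R_1+\gamma,\qquad a(P^0,0)+b(P^0,0)\ge R_0+R_1+\gamma .
\end{equation}
Then there are $P^{(n)}\in\mcf{P}$, with $X$-marginals on the segment
joining $P_n$ to $P^0_X$, such that
\[
a(P^{(n)},E_2)\ge R_0-o(1),\qquad b(P^{(n)},E_1)\ge R_1-o(1).
\]
\end{lemma}

\begin{IEEEproof}
Put $\mu=b(P^0,0)-R_1-\gamma/2\in[\gamma/2,\ell]$ and
$\epsilon=\gamma/(16\ell)$. The hypothesis on $E_j$ ensures that
$\kappa\le\epsilon/4$. By \eqref{eq:range}, it also ensures that the loss
$K/s_j+s_jE_j$ in part 1) of Lemma~\ref{lem:single} is at most $\gamma/4$.
So \eqref{eq:ref} gives
\[
a_{s_2}(P^0,E_2)-R_0\ge-\mu+\gamma/4,\qquad
b_{s_1}(P^0,E_1)-R_1\ge\mu+\gamma/4 .
\]

Give $P^0,P^1,P^2,P^3$ the weights $J/\mu,\,1,\,\epsilon,\,\epsilon$, and
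note that $\gamma/(4\mu)\ge4\epsilon$. Up to $o(1)$, the weighted sum of
the numbers $a_{s_2}(P^l,E_2)-R_0$ is at least
\[
(-J+4\epsilon J)+J+\epsilon\Delta/2-2\kappa(J+\Delta)\ \ge\ 0 .
\]
Up to $o(1)$, the weighted sum of the numbers $b_{s_1}(P^l,E_1)-R_1$ is at
least
\[
(J+4\epsilon J)-J+\epsilon(J'-J)-2\epsilon J-2\kappa(J+J')
=(\epsilon-2\kappa)(J+J')\ \ge\ 0 .
\]
The weights sum to at least $1$. Normalize them, form the mixture, and apply
parts 2) and 5) of Lemma~\ref{lem:single}.
\end{IEEEproof}

\section{Image Size and Error Exponent Characterization}\label{sec:main}

Fix an input distribution $P_X$, and let $\mcf{P}(P_X)$ be the set of
members of $\mcf{P}$ with that marginal. Define $\Gamma(R,E_1,E_2)$ as the
infimum of $\liminf\frac1n\log g^n_{W_2}(A_n,\eta_n)$ over all sequences
with the following properties:
\begin{itemize}
\item $|A_n|=e^{nR+o(n)}$, and the words of $A_n$ have a common type
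tending to $P_X$;
\item $A_n$ is a code for $W_1$ with maximal error probability at most
$e^{-nE_1+o(n)}$;
\item $1-\eta_n\le e^{-nE_2+o(n)}$.
\end{itemize}
Let $R^\sharp$ be the least value of $I(X;Y|U)$ among the maximizers of
$I(X;Y|U)-I(X;Z|U)$ in $\mcf{P}(P_X)$, computed under $W_1$ and $W_2$. If
$P_X$ has full support, then $R^\sharp>0$ unless $W_2$ is more capable
than $W_1$. To see this, write $P_X$ as a convex combination of point
masses and an input with $I(X;Y)>I(X;Z)$; the maximum is then positive.

\begin{theorem}\label{thm:image}
Let $W_1,W_2$ have positive entries, and let $0<R<R^\sharp$. There is
$E_0>0$ such that for all $E_1,E_2\in(0,E_0]$,
\[
\Gamma(R,E_1,E_2)=
\min_{\substack{P\in\mcf{P}(P_X)\\ b(P,E_1)\ge R}}\ \
\max_{V:\,D(V\|W_2|P)\le E_2}H(Z|U).
\]
\end{theorem}

\begin{IEEEproof}
The right side is $\log|\mcf{Z}|-r(E_1,E_2)$, where
\[
r(E_1,E_2)\defn\max\{\bar a(P,E_2):P\in\mcf{P}(P_X),\ b(P,E_1)\ge R\}.
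\]
Let $P^0$ be one of the maximizers that define $R^\sharp$. Then
$b(P^0,0)>R$, so $P^0$ is feasible for small $E_1$.

\emph{Direct part.} Let $P$ attain $r(E_1,E_2)$. By part 4) of
Lemma~\ref{lem:single}, $E_1^{\KS}(P)\ge E_1$ at the rates $(0,R)$. Take
the best cloud of a K\"orner--Sgarro code and keep its better half. This
gives an admissible $A_n$ whose words have a common joint type
$\hat P_n\to P$ with a single word $u^n$.

Let $B$ consist of the $z^n$ whose empirical conditional entropy given
$u^n$ is at most $\log|\mcf{Z}|-\bar a(\hat P_n,E_2)$. By type counting,
$\frac1n\log|B|\le\log|\mcf{Z}|-r(E_1,E_2)+o(1)$. For $x^n\in A_n$, an
output outside $B$ has a conditional type $V$ given $(u^n,x^n)$ with
$D(\hat P_n,V)>E_2$. Hence $W_2^n(B|x^n)\ge1-e^{-nE_2+o(n)}$.

\emph{Converse.} If $W_2(\cdot|x)$ is uniform for all $x$ in the support of
$P_X$, both sides equal $\log|\mcf{Z}|$. Otherwise, mix $P^0$ with a small
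amount of the distribution that has $U=X$ and marginal $P_X$. The result
has $b(\cdot,0)>R$ and $\bar a(\cdot,0)>0$. By parts 1) and 5) of
Lemma~\ref{lem:single}, $r(E_1,E_2)$ is bounded away from zero for small
$E_1,E_2$.

On $\mcf{P}(P_X)$, the sum $\bar a(P,0)+b(P,0)$ differs from
$I(X;Y|U)-I(X;Z|U)$ by a constant. So if $P$ attains $r(0,0)$, then
\[
r(0,0)+R\le\bar a(P,0)+b(P,0)\le\bar a(P^0,0)+b(P^0,0).
\]
Equality on the right forces $b(P,0)\ge R^\sharp>R$. Thus one of the two
inequalities is strict. We can therefore fix $\gamma\in(0,1]$ and a
positive $E_0\le\gamma^4/K$ such that, for $E_1,E_2\le E_0$,
\[
\min\{R,\ r(E_1,E_2),\ b(P^0,0)-R\}\ge\gamma,\qquad
\bar a(P^0,0)+b(P^0,0)\ge r(0,0)+R+2\gamma .
\]

Suppose that the converse fails. Then there is an $R_0$ with
$r(E_1,E_2)<R_0\le r(E_1,E_2)+\gamma$ such that, along a subsequence,
admissible sets $A_n$ have $\eta_n$-images $B_n$ with
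$|B_n|\le|\mcf{Z}|^ne^{-nR_0}$. Regard $A_n$ as a source with a constant
label, and fix $0<E_j'<E_j$.

Under any test family of level $(E_1',E_2')$, Lemma~\ref{lem:change} shows
that $Z^n\in B_n$ and $Y^n$ is decoded correctly with probability
$1-o(1)$, uniformly in the word sent. Hence $H(Z^n)\le\log|B_n|+o(n)$ and
$H(M|Y^n)=o(n)$ for every $\mcf{M}'$. So the sources support $(R_0,R)$ at
this level, with $Q$ uniform.

Since $r(E_1,E_2)\le r(0,0)$, the distribution $P^0$ satisfies
\eqref{eq:ref} for $\bar a$. Apply Lemma~\ref{lem:key}, let $n\to\infty$,
and then let $E_j'\to E_j$. Compactness and continuity give
$r(E_1,E_2)\ge R_0$, a contradiction.
\end{IEEEproof}

Call the pair $(W_1,W_2)$ \emph{degenerate} if $W_1$ has a
capacity-achieving input under which $I(U;Z)\le I(U;Y)$ for every Markov
chain $U-X-(Y,Z)$, with equality for some $U$ that has $I(U;Y)>0$.

\begin{theorem}\label{thm:bc}
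Let $W_1,W_2$ have positive entries, and let $0<\gamma\le1$. There is
$E_0>0$ with the following property. Suppose that $R_0,R_1\ge\gamma$, that
$E_1,E_2\in(0,E_0]$, and that either
\[
\text{(A) }\ R_0+R_1\le C_1-\gamma,\qquad\text{or}\qquad
\text{(B) }\ (W_1,W_2)\text{ is not degenerate.}
\]
Then the following are equivalent.
\begin{enumerate}
\item $(R_0,R_1,E_1,E_2)$ is achievable.
\item Some $P\in\mcf{P}$ satisfies $R_0\le a(P,E_2)$, $R_1\le b(P,E_1)$
and $R_0+R_1\le c(P,E_1)$.
\item Some $P\in\mcf{P}$ satisfies $E_1\le E_1^{\KS}(P)$ and
$E_2\le E_2^{\KS}(P)$.
\end{enumerate}
Under (A), one may take $E_0=\gamma^4/K$.
\end{theorem}

\begin{IEEEproof}
Part 4) of Lemma~\ref{lem:single} shows that 2) implies 3), and 3) implies
1) by \cite{KS}. Assume 1).

Discard every message pair whose error probability at either receiver
exceeds four times the average. At least half of the pairs remain. Among
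them, keep those whose codewords have the most frequent type $P_n$. This
is a source with $\log|\mcf{M}|=n(R_0+R_1)+o(n)$, and we let $T$ be the
common message. Fix $0<E_j'<E_j$.

If $\log|\mcf{M}'|=\log|\mcf{M}|-o(n)$, the sizes of the two message sets
force $H(T)=nR_0+o(n)$ and $H(M|T)=nR_1+o(n)$. Under a test family of level
$(E_1',E_2')$, Lemma~\ref{lem:change} and Fano's inequality give
$H(M|Y^n)=o(n)$ and $H(T|Z^n)=o(n)$. Also $H(Z^n)\le nH(Z)$. Thus the
sources support $(R_0,R_1)$ at level $(E_1',E_2')$, with $Q$ the law of
$Z$. The same two tools, applied to the memoryless channel $V(y|x)$ that
attains $c(P_n,E_1')$, give
\begin{equation}\label{eq:sum}
c(P_n,E_1')\ge R_0+R_1-o(1).
\end{equation}
It now suffices to find $P^{(n)}\in\mcf{P}$ that satisfy the inequalities
in 2) at $(E_1',E_2')$ up to $o(1)$. Statement 2) then follows by
compactness and continuity, on letting $n\to\infty$ and then $E_j'\to E_j$.

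\emph{Case (A).} Let $P^0$ have constant $U$ and a capacity-achieving input
for $W_1$. Then $a(P^0,0)=0$ and $b(P^0,0)=C_1$, so \eqref{eq:ref} holds.
Lemma~\ref{lem:key} gives $P^{(n)}$ satisfying the first two inequalities.

For the third, part 3) of Lemma~\ref{lem:single} gives an $s$ with
$c_s(P_n,E_1')=c(P_n,E_1')$. By part 1) and \eqref{eq:range},
\[
c_s(P^0,E_1')\ge C_1-K\sqrt{E_0}/\gamma\ge R_0+R_1 .
\]
By part 2) and \eqref{eq:sum}, $c(\cdot,E_1')\ge R_0+R_1-o(1)$ on the whole
segment joining $P_n$ to $P^0_X$. This segment contains the $X$-marginal
of $P^{(n)}$.

\emph{Case (B).} Informations in this case are computed under $W_1$ and
$W_2$. We claim that there is $\gamma'\in(0,\gamma]$ such that, whenever
\begin{equation}\label{eq:face}
I(U;Z)\ge\gamma/2,\qquad
\min\{I(X;Y),\ I(U;Z)+I(X;Y|U)\}\ge C_1-2\gamma',
\end{equation}
some $U'$ with the same input distribution has
$I(U';Z)-I(U';Y)\ge\gamma'$.

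Suppose not, and take counterexamples with $\gamma'\to0$. By the support
lemma \cite{CK} we may bound $|\mcf{U}|$ and pass to a limit. The limiting
input achieves $C_1$, and the limiting $U$ has
$I(U;Z)\ge\max\{I(U;Y),\gamma/2\}$. For each fixed channel from $X$ to
$U'$, continuity gives $I(U';Z)\le I(U';Y)$ in the limit. The pair is then
degenerate, which proves the claim.

If $R_0+R_1\le C_1-\gamma'$, case (A) applies with $\gamma'$ in place of
$\gamma$. Otherwise, apply Lemma~\ref{lem:three} to the untilted family
$V^j_{m,i}=W_j(\cdot|x_i(m))$. With \eqref{eq:support} it gives
\[
I(U_1;Z)\ge R_0+J-o(1),\qquad I(X;Y|U_1)\ge R_1-J-o(1).
\]
By \eqref{eq:sum}, $I(X;Y)\ge R_0+R_1-o(1)$. So \eqref{eq:face} holds for
large $n$, and the claim supplies a $U'$ for the input $P_n$.

Let $P^0$ be the mixture that uses $U'$ with weight
$\lambda=\gamma/(2\ell)$ and a constant with weight $1-\lambda$, both with
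input $P_n$. Then
\begin{align*}
b(P^0,0)&=I(X;Y)-\lambda I(U';Y)\ge R_1+\gamma/2-o(1),\\
a(P^0,0)+b(P^0,0)&\ge I(X;Y)+\lambda\gamma'
 \ge R_0+R_1+\lambda\gamma'-o(1).
\end{align*}
Take $E_0=(\lambda\gamma'/2)^4/K$. Lemma~\ref{lem:key} applies with
$\lambda\gamma'/2$ in place of $\gamma$, and it gives the first two
inequalities. The $X$-marginal of $P^{(n)}$ is now $P_n$, so the third is
\eqref{eq:sum}.
\end{IEEEproof}

\begin{theorem}\label{thm:rel}
Let $W_1,W_2$ have positive entries, and let $(R_0^*,R_1^*)$ be a boundary
point of the capacity region with $R_0^*,R_1^*>0$. Suppose that
$R_0^*+R_1^*<C_1$, or that the pair is not degenerate. Then throughout a
neighborhood of this point,
\[
E(R_0,R_1)=\sup_{P\in\mcf{P}}\min\{E_1^{\KS}(P),E_2^{\KS}(P)\}.
\]
For given alphabets, Lebesgue-almost every pair $(W_1,W_2)$ has positive
entries and is not degenerate.
\end{theorem}

\begin{IEEEproof}
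Choose $\gamma$ so that Theorem~\ref{thm:bc} applies throughout a
neighborhood of the point, and let $E_0\le1$ be as in that theorem.

Suppose that $(R_0,R_1,E_0,E_0)$ is achievable, and take $P$ from
statement 2). By part 3) of Lemma~\ref{lem:single}, each of $F=a,b,c$
satisfies
\[
F(P,0)\ge F(P,E_0)+sE_0\ge F(P,E_0)+2\delta,\qquad
\delta\defn\gamma\sqrt{E_0}/K .
\]
So $(R_0+\delta,R_1+\delta)$ lies in the capacity region. This is
impossible when $|R_k-R_k^*|<\delta$ for $k=0,1$, since $(R_0^*,R_1^*)$
would then be an interior point. Hence $E(R_0,R_1)\le E_0$ near the point.
Applying Theorem~\ref{thm:bc} to every positive $E<E(R_0,R_1)$ shows that
$E(R_0,R_1)$ is at most the supremum. The reverse inequality is \cite{KS}.

For the last statement, we first show that almost every $W_1$ has a unique
capacity-achieving input. Capacity is convex in the channel, and hence
differentiable almost everywhere. Consider a point of differentiability
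with positive entries and $C_1>0$, and let $q$ be the unique optimal
output distribution. For every optimal input $P_X$, the gradient of
$I(X;Y)$ with respect to $W_1$ equals the gradient of capacity. Row $x$ of
this gradient is $P_X(x)\log(W_1(\cdot|x)/q)$, up to an additive constant.
If some optimal input uses $x$, then $D(W_1(\cdot|x)\|q)=C_1>0$, so the
logarithm is not constant. The gradient therefore determines $P_X$.

Fix such a $W_1$, and suppose that $(W_1,W_2)$ is degenerate. Move $W_2$ a
fraction $t>0$ of the way to the channel with uniform rows, and call the
new output $Z'$. Under the capacity-achieving input, convexity gives
$I(U;Z')\le(1-t)I(U;Z)\le(1-t)I(U;Y)$ for every $U$. So the new pair is not
degenerate. Thus each ray from the channel with uniform rows contains at
most one degenerate $W_2$. By the support lemma the degenerate pairs form
a countable union of compact sets, and Fubini's theorem shows that this
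set is null.
\end{IEEEproof}

\section{Concluding Remark}\label{sec:conc}

Theorem~\ref{thm:bc} is false if both (A) and (B) are dropped. Take
$W_1=W_2$ with $C_1>0$, a small $E>0$, and $R=\max_Pc(P,E)$. An ordinary
code of rate $R$, decoded in full by both receivers, achieves
$(R/2,R/2,E,E)$. Suppose that $P$ satisfied statement 2), and let $V$
attain $c(P,E)=R$. Under $V$ we have
\[
I(U;Y)=R-I(X;Y|U)\le R/2\le a(P,E),
\]
so $V$ also attains $a(P,E)$. By part 3) of Lemma~\ref{lem:single}, $V$
then satisfies both \eqref{eq:kkt} and its analogue with $(U,X)$ in place
of $U$, each with a positive multiplier. Eliminating $\log(V/W_1)$ between
the two shows that $V(\cdot|u,x)$ depends only on $u$. Hence $I(X;Y|U)=0$,
which contradicts $b(P,E)\ge R/2$.

The other restrictions mark the limits of the proof. Positive entries are
used to bound the tilting error by mean square distances, and channels with
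zero entries are not covered. The threshold $E_0$ is small, and we do not
identify a critical rate. We also leave open the exponents of degenerate
pairs near the line $R_0+R_1=C_1$.

\end{document}
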